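# Exact Conditions for Root-n Policy Evaluation with Latent Confounders via Optimal Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged data often record only proxies of the variables that drove past decisions. Given the posterior of these latent confounders, Bennett and Kallus (2019) evaluate a new policy with adversarially balanced weights and state that the estimate is root-n consistent. Their assumptions force the outcome class to be finite dimensional, and they omit an identification condition. We determine when their conclusion holds. Their estimator is root-n uniformly over latent models with a bridge function of bounded norm if and only if the outcome class has worst-case Rademacher complexity $O(n^{-1/2})$. In that case it is also minimax rate optimal at every nontrivial design, with or without a bridge. For K-convex classes the same condition is necessary for every estimator. We also find the exact, weaker condition that applies when the posteriors overlap across treatments, and we show that latent confounders require strictly smaller outcome classes than observed ones.

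## 1 Introduction

In medicine and public policy, a new decision rule usually has to be assessed on records generated by an old one. Weighting methods do this without fitting an outcome model, provided the records contain every confounder. Often they contain only noisy measurements of the confounders, such as test scores or laboratory values.

Bennett and Kallus (2019), henceforth BK, extend weighting to this case. They assume that the posterior of the confounders is available, and they choose weights that minimize a worst-case error over a class $\mathcal F$ of outcome functions. Their main result (BK, Theorem 3) asserts root-n consistency under seven conditions on $\mathcal F$. One condition is that its Rademacher complexity vanishes. Two others make $\mathcal F$ norm compact and require it to contain a norm ball of its span, so by Riesz's lemma $\mathcal F$ is finite dimensional.

In this paper we replace these conditions by necessary and sufficient ones, for the same estimator. We first prove a finite-sample risk bound for every bounded, convex, symmetric class. For classes that include all bounded-kernel balls, the bound matches the minimax rate of a statistician who knows the design. We then show that, over arbitrary latent models, the estimator is root-n exactly when the worst-case Rademacher complexity is $O(n^{-1/2})$. For a broad family of classes no other estimator can weaken this condition. Finally, we compute the threshold on a scale of Haar classes indexed by a sequence $\beta$. Root-n evaluation requires exactly $\beta\in\ell_\infty$ with observed confounders, $\beta\in\ell_2$ with latent confounders whose posteriors overlap, and $\beta\in\ell_1$ with general latent confounders.

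## 2 Problem

### 2.1 Setting and Assumptions

A unit has latent confounders $Z\in\mathcal Z\subseteq\mathbb R^p$, proxies $X$, a treatment $T\in\{1,\dots,m\}$ with $m\ge2$, and potential outcomes $Y(1),\dots,Y(m)$. We observe $n$ iid copies of $(X,T,Y)$, where $Y=Y(T)$. The law of $(Z,X,T)$ is the *design*, and it is unknown. An oracle $\varphi(\cdot\,;x,t)$ supplies the conditional law of $Z$ given $X=x,T=t$.

Write $V=(X,T)$ and $S=\varphi(\cdot\,;X,T)$. Let $\mathcal S$ be a set of probability measures containing all values of the oracle, and write $s(g)=\int g\,ds$. Put $\mu_t(z)=\mathbb E[Y(t)\mid Z=z]$.

**Assumption 1 (Latent Ignorability).** Given $Z$, each $Y(t)$ is independent of $V$.

**Assumption 2 (Bounded Variance).** $\operatorname{Var}(Y\mid V)\le\sigma^2$, where $\sigma\ge1$.

**Assumption 3 (Outcome Class).** $\mu=(\mu_1,\dots,\mu_m)$ lies in a convex, symmetric class $\mathcal F$ of measurable maps $\mathcal Z\to[-1,1]^m$.

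These assumptions are in force throughout. The normalization $\sigma\ge1$ makes $\pm1$ outcomes admissible in lower bounds, and Theorem 1 does not use it. For measurability, we suppose that $\mathcal F$ has a countable subset from which every $\mu\in\mathcal F$ is a sequential limit, in the sense that $s(\mu^j_t)\to s(\mu_t)$ for all $s\in\mathcal S$ and all $t$.

We write $\mathcal F_t=\{\mu_t:\mu\in\mathcal F\}$, and $\mathcal G$ always denotes a scalar class of this kind. The $\epsilon_i$ are independent fair signs. The letters $c,C$ denote positive universal constants.

### 2.2 The Policy Evaluation Task

Let $P$ be the law of $V$, with $L^2$ norm $\|\cdot\|_P$ and empirical measure $P_n$. For a policy $\pi$, define
$$f_\mu(V)=S(\mu_T),\qquad h_\mu(V)=\sum_t\pi_t(X)S(\mu_t).$$
By Assumption 1, $\mathbb E[Y\mid V]=f_\mu(V)$, and the policy value is $\tau=\mathbb E\sum_t\pi_t(X)Y(t)=Ph_\mu$. The objective of BK is
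$$J(W,\mu)=B(W,\mu)^2+\frac{2\sigma^2}{n^2}\|W\|^2,\qquad B(W,\mu)=\frac1n\sum_iW_if_\mu(V_i)-P_nh_\mu .$$
Let $W^*\in\mathbb R^n$ minimize $\sup_{\mu\in\mathcal F}J(W,\mu)$, and let $J^*$ be the minimum. The estimator we study is $\hat\tau^*=n^{-1}\sum_iW_i^*Y_i$.

A *problem* consists of a design, its oracle and a policy. An estimator may use the data, the oracle and the policy. Its risk $\operatorname{Risk}_n(\hat\tau)$ at a problem is the supremum of $\mathbb E(\hat\tau-\tau)^2$ over outcome laws obeying Assumptions 1–3. We call $\hat\tau$ *root-n on a family* $\mathfrak P$ of problems if $\limsup_n n\sup_{\mathfrak P}\operatorname{Risk}_n(\hat\tau)<\infty$.

### 2.3 Related Work

Optimal balancing is a form of minimax linear estimation, whose fixed-design risk is governed by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2021). With a random design and observed confounders, Hirshberg and Wager (2021) and Kong (2025) prove efficiency of augmented and pure balancing, respectively, under Donsker conditions. Gu et al. (2026) bound the error for black-box outcome classes without consistent estimation of the weighting function. These are sufficient conditions for the root-n rate.

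Closest to our design-wise result is Mou et al. (2023). They prove a modulus lower bound for convex symmetric classes and attain it for kernel classes under further regularity conditions. Our lower bound in Theorem 2 is the same two-point argument, while our upper bound is not confined to kernels. For classes with root-n Rademacher complexity, such an upper bound can also be reached by the familiar comparison with population weights. That comparison gives neither our converse results nor our bounds for larger classes.

In inverse problems, a square-integrable dual solution is known to be necessary for root-n estimation (van der Vaart, 1991; Severini and Tripathi, 2012). Bennett et al. (2023) give sufficient source conditions when the operator is unknown, and Jung (2026) balances proxies without a latent model. We keep the oracle of BK and ask how large the outcome class may be.

Our proofs borrow several ideas. Lemma 1 is a real-valued relative of the bound on the joint errors of two empirical risk minimizers in Aden-Ali et al. (2024), and our three-fold argument parallels their majority of three. The proof of that lemma uses random restrictions and the noise operator (O'Donnell, 2014), in the spirit of Elton's (1983) extraction of $\ell_1$ subsystems. Our lower bounds couple perturbations of the design and the outcome, following Robins et al. (2009).

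## 3 Risk of Optimally Balanced Weights

### 3.1 Infeasibility of Evaluation without Identification

Some condition linking the design to the policy is unavoidable.

**Proposition 1.** There is a problem satisfying all assumptions of BK's Theorem 3 at which no estimator is consistent for every $\mu\in\mathcal F$.

*Proof.* Let $m=2$, let $Z$ be a fair sign, let $X$ be constant, and let $\Pr(T=1\mid Z)=(2+Z)/4$. The policy always chooses treatment 1. Take $\mathcal F=\mathcal G^2$, where $\mathcal G=\{z\mapsto\theta(2z-1)/3:|\theta|\le1\}$. This is the unit ball of a two-dimensional space of bounded functions, so BK's conditions hold. Use $\pm1$ outcomes with $\mu_1(z)=\theta(2z-1)/3$ and $\mu_2=0$. Since $\mathbb E[Z\mid T=1]=1/2$, the law of the data does not depend on $\theta$. However, $\tau=-\theta/3$. ∎

The step that fails in BK is their Lemma 2, which is false for outcome functions that change sign. The missing condition is the existence of a bridge.

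**Definition 1 (Bridge).** A bridge is a function $w\in L^2(P)$ with $P(wf_\mu)=Ph_\mu$ for all $\mu\in\mathcal F$.

**Definition 2 (Moduli).** With $\mathcal F(r)=\{\mu\in\mathcal F:\|f_\mu\|_P\le r\}$, let
$$\omega(r)=\sup_{\mu\in\mathcal F(r)}Ph_\mu,\qquad \omega_n(r)=\mathbb E\sup_{\mu\in\mathcal F(r)}P_nh_\mu .$$

Clearly $\omega\le\omega_n$. Rescaling $\mu$ shows that $\omega(r)/r$ is nonincreasing. A bridge gives $\omega(r)\le\|w\|_Pr$.

### 3.2 Controlling the Adversarial Objective

We measure a class by the largest amount of pure noise of which it can explain half.

**Definition 3 (Fitting Capacity).** $\kappa_n(\mathcal G,\mathcal S)$ is the supremum of $\|b\|^2$ over all $k\le n$, $s_1,\dots,s_k\in\mathcal S$ and $b\in\mathbb R^k$ such that
$$\mathbb E\inf_{g\in\mathcal G}\sum_{i=1}^k\big(s_i(g)-\epsilon_ib_i\big)^2\le\tfrac12\|b\|^2 .$$
Repetitions among the $s_i$ are allowed. We put $\kappa(\mathcal G,\mathcal S)=\sup_n\kappa_n(\mathcal G,\mathcal S)$ and $K_n=\sum_t\kappa_n(\mathcal F_t,\mathcal S)$.

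Comparing empirical and population norms uniformly over a class can cost a logarithmic factor. The policy value is linear in $\mu$, so we need the comparison only for the *mean* of the adversary's choice. The next lemma provides it.

**Lemma 1.** Let $\hat g\in\mathcal G$ be a finitely valued function of $V_1,\dots,V_n$, and let $\bar g=\mathbb E\hat g$. Let $e(V)\in[0,1]$ and $\kappa_n=\kappa_n(\mathcal G,\mathcal S)$. Then
$$nP\big(eS(\bar g)^2\big)\le2^{13}\kappa_n+4\,\mathbb E\sum_ie(V_i)S_i(\hat g)^2,\tag{1}$$
$$\sum_i\mathbb E\Big[e(V_i)\,\mathbb E[S_i(\hat g)\mid V_i]^2\Big]\le2^{13}\kappa_n+4n\,\mathbb E\,P\big(eS(\hat g)^2\big).\tag{2}$$
In (2), $P$ integrates over a fresh $V$ with $\hat g$ held fixed.

The proof is in Appendix A.1. By duality, it yields a risk bound with no further assumptions.

**Theorem 1.** For every problem and every $n\ge3$, with $r_n^2=(\sigma^2+K_n)/n$,
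$$\operatorname{Risk}_n(\hat\tau^*)\le2\,\mathbb EJ^*+\frac2n\le C\Big(\omega_n(r_n)^2+\frac1n\Big).$$

The proof is in Appendix A.2. To apply the bound, define
$$\mathcal R_n(\mathcal G;Q)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_ig(Z_i)\quad(Z_i\overset{\text{iid}}\sim Q),\qquad R(\mathcal G)=\sup_{n,Q}\sqrt n\,\mathcal R_n(\mathcal G;Q),$$
and the posterior version $\mathcal R_n^\varphi=\sum_t\mathbb E\sup_{g\in\mathcal F_t}n^{-1}\sum_i\epsilon_iS_i(g)$.

**Lemma 2.**

(a) $\omega_n(r)\le\omega(r)+2\mathcal R^\varphi_n$.

(b) For every $\mathcal S$, we have $K_n\le8\pi\sum_tR(\mathcal F_t)^2$ and $\sqrt n\,\mathcal R_n^\varphi\le\sum_tR(\mathcal F_t)$.

(c) Suppose a probability measure $q$ dominates $\mathcal S$, with $\int(ds/dq)^2dq\le\chi$ for all $s\in\mathcal S$. Then $K_n\le16m\chi$ and $\sqrt n\,\mathcal R^\varphi_n\le m\sqrt\chi$, whatever $\mathcal F$ is.

The proof is in Appendix A.3.

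### 3.3 Optimality of the Balancing Estimator at Every Design

**Theorem 2.** Fix a problem, and suppose that $K_n\le K$ and $\sqrt n\,\mathcal R_n^\varphi\le A$ for all $n$.

(a) For $n\ge3$, with the infimum taken over estimators that also know the design,
$$\frac{\omega(n^{-1/2})^2}{100}\le\inf_{\hat\tau}\operatorname{Risk}_n(\hat\tau)\le\operatorname{Risk}_n(\hat\tau^*)\le C\Big((\sigma^2+K)\,\omega(n^{-1/2})^2+\frac{1+A^2}n\Big).$$

(b) If a bridge exists, then $\operatorname{Risk}_n(\hat\tau^*)=O(1/n)$.

(c) Suppose no bridge exists and $\mathcal F$ is closed under uniform limits. Then for every sequence of estimators there is a fixed outcome law under which $\hat\tau-\tau$ is not $O_p(n^{-1/2})$.

The proof is in Appendix A.4. Since $\omega(n^{-1/2})\ge\omega(1)n^{-1/2}$, the two sides of (a) have the same order unless $\tau=0$ for all $\mu\in\mathcal F$.

A class of dimension $d$ has $R\le\sqrt d$. For such a class, a bridge exists exactly when $\|f_\mu\|_P=0$ implies $Ph_\mu=0$. Theorem 2 therefore covers every problem at which BK's theorem is true, and strengthens $O_p$ to a mean square bound.

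It also covers infinite-dimensional classes. The unit ball of a kernel bounded by one has $R\le1$. Symmetric convex hulls of bounded VC-subgraph classes have $R<\infty$ by Dudley's entropy bound. Under Lemma 2(c), which holds for Gaussian posteriors with a fixed nonsingular covariance and bounded means, $\mathcal F$ may consist of *all* measurable maps into $[-1,1]^m$.

## 4 Outcome Classes that Permit Root-n Evaluation

In this section $\mathcal F=\mathcal G^m$, and $M\ge2$ is fixed.

### 4.1 Arbitrary Latent Models

Let $\mathfrak B(M)$ be the family of all problems, with any oracle, that have a bridge with $\|w\|_P\le M$. If the design were known, weighting by $w$ would be root-n on $\mathfrak B(M)$ for every $\mathcal G$. Any restriction on $\mathcal G$ is thus the price of knowing only the posterior.

Let $\|g\|_{\mathcal G}=\inf\{a>0:g\in a\mathcal G\}$. We call $\mathcal G$ *K-convex* if there is a constant $K_{\mathcal G}<\infty$ such that
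$$\mathbb E\Big\|\sum_j\gamma_j\,\mathbb E[\gamma_jg(\gamma)]\Big\|_{\mathcal G}\le K_{\mathcal G}$$
for every finite standard Gaussian vector $\gamma$ and every finitely valued $g(\gamma)\in\mathcal G$. By Pisier's theorem (Pisier, 1982; see Pisier, 1989, Chapter 2, for the Gaussian form), this holds whenever the normed space does not contain the spaces $\ell_1^k$ uniformly. In particular it holds if $\|\cdot\|_{\mathcal G}$ is equivalent to a uniformly convex norm, as are Sobolev and Besov norms with indices in $(1,\infty)$.

Our main theorem is the following.

**Theorem 3.** The estimator $\hat\tau^*$ is root-n on $\mathfrak B(M)$ if and only if $R(\mathcal G)<\infty$. If $\mathcal G$ is K-convex and $R(\mathcal G)=\infty$, then no estimator is root-n on $\mathfrak B(M)$.

The proof is in Appendix A.5. Thus BK's complexity condition must be strengthened from $o(1)$ to a worst-case $O(n^{-1/2})$. Their norm, compactness and nondegeneracy conditions can then be dropped.

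### 4.2 Latent Models with Posterior Overlap

More is possible when the same posteriors occur under different treatments.

**Definition 4 (Posterior Overlap).** $\mathfrak O(M,\mathcal S)$ is the family of problems whose oracle takes values in $\mathcal S$ and for which some statistic $U=U(V)$ determines $S$ and satisfies
$$\sum_t\mathbb E\frac{\pi_t(X)^2}{e_t(U)}\le M^2,\qquad e_t(U)=\Pr(T=t\mid U),\quad 0/0=0 .$$

Such a problem has the bridge $w=\sum_t1\{T=t\}\mathbb E[\pi_t(X)\mid U]/e_t(U)$, so $\mathfrak O(M,\mathcal S)\subseteq\mathfrak B(M)$. Observed confounders correspond to taking $\mathcal S$ to be the point masses.

BK's simulation has posterior overlap. There $Z$ is Gaussian, $X\mid Z\sim N(\alpha Z,\varsigma^2I)$, and $\Pr(T=t\mid Z,X)\propto e^{\lambda_tZ}$. As in Stefanski and Carroll (1987), $U=\alpha^\top X/\varsigma^2+\lambda_T$ is sufficient for $Z$. Moreover $e_t(u)\propto\exp\{-\varsigma^2(u-\lambda_t)^2/(2\|\alpha\|^2)\}$, so $1/e_t$ grows at most exponentially and is integrable.

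**Theorem 4.** Let $\kappa=\kappa(\mathcal G,\mathcal S)$. For $n\ge3$,
$$\sup_{\mathfrak O(M,\mathcal S)}\operatorname{Risk}_n(\hat\tau^*)\le\frac{CM^2(\sigma^2+m\kappa)}n .$$
If $\kappa\in[C,\infty]$, then every estimator satisfies
$$\liminf_n\;n\sup_{\mathfrak O(M,\mathcal S)}\operatorname{Risk}_n(\hat\tau)\ge cM^2\kappa^{1/3}.$$
Hence some estimator is root-n on $\mathfrak O(M,\mathcal S)$ if and only if $\kappa<\infty$, and in that case $\hat\tau^*$ is root-n.

The proof is in Appendix A.6.

### 4.3 Haar Function Classes

Let $\mathcal Z=[0,1)$. For a dyadic interval $I$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. For $\beta_l\ge0$ with $\sum_{l\ge0}\beta_l2^{-l/2}\le1$, define
$$\mathcal H_\beta=\Big\{\sum_{l\ge0}\ \sum_{|I|=2^{-l}}c_I\psi_I:\ |c_I|\le\beta_l2^{-l/2}\Big\}.$$
Constant $\beta$ gives the dyadic analogue of a Hölder-$\frac12$ ball. Each $\mathcal H_\beta$ is compact in the uniform norm, so its Rademacher complexity vanishes.

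**Theorem 5.** Let $\mathcal G=\mathcal H_\beta$. In each row below, some estimator is root-n on the family if and only if the condition holds, and in that case $\hat\tau^*$ is root-n.

| Confounders | Family | Condition |
|---|---|---|
| Observed | $\mathfrak O(M,\text{point masses})$ | $\sup_l\beta_l<\infty$ |
| Latent, with posterior overlap | $\mathfrak O(M,\text{all laws})$ | $\sum_l\beta_l^2<\infty$ |
| Latent, with a bridge | $\mathfrak B(M)$ | $\sum_l\beta_l<\infty$ |

The proof is in Appendix A.7.

## 5 Conclusion

We characterized the designs and the outcome classes for which optimal balancing attains the root-n rate with latent confounders. For classes of root-n complexity we also found its exact rate when no bridge exists.

Two gaps remain. We proved that $R(\mathcal G)<\infty$ is necessary for the balancing estimator for every class, but necessary for all estimators only for K-convex and Haar classes. The bounds in Theorem 4 also differ in their power of $\kappa$. The lower bounds of Section 4 let treatment depend on the proxies, as BK's causal graph allows, and they use designs that vary with $n$. Like BK, we take the posterior oracle as given.

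## A Omitted Proofs

Given $s_1,\dots,s_k\in\mathcal S$, write $G=\{(s_i(g))_{i\le k}:g\in\mathcal G\}$. This is a convex symmetric subset of $[-1,1]^k$. Write $\epsilon b=(\epsilon_ib_i)_i$.

We may take the countable subset of Section 2.1 to be closed under multiplication by rationals in $[-1,1]$. The suprema over $\mathcal F$ and $\mathcal F(r)$ below are then increasing limits of maxima over finite sets. It therefore suffices to consider finitely valued maximizers.

All lower bounds use potential outcomes in $\{\pm1\}$ with means $\mu_t(Z)$, independent of $V$ given $Z$. Then $Y$ given $V$ is a sign with mean $f_\mu(V)$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and two more facts.

**(F1)** The KL divergence of a sign with mean $u$ from a sign with mean $v$ is at most their $\chi^2$ divergence, which is $(u-v)^2/(1-v^2)$.

**(F2)** Draw a fair sign $\theta$, and then a parameter from a prior $\Pi_\theta$. If the two resulting data laws are within total variation $1/2$, every estimator has $\Pr(\theta\hat\tau\le0)\ge1/4$. Suppose also that, with prior probability at least $15/16$, the parameter is admissible and $\theta\tau\ge\Delta\ge0$. Then the maximal risk is at least $3\Delta^2/16$.

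### A.1 Proof of Lemma 1

We first show that correlation with noise implies an accurate fit on a subset of coordinates.

**Lemma 3.** Let $\delta\in(0,1]$.

(a) Let $g:\{\pm1\}^k\to G$ and $I\subseteq[k]$. Put $d_i=\mathbb E\epsilon_ig_i$, $D=\sum_{I}d_i^2$ and $H=\sum_I\mathbb Eg_i^2$. If $D>0$, there are $I'\subseteq I$ and $g':\{\pm1\}^{I'}\to G$ with
$$\sum_{I'}d_i^2\ge\frac{\delta D^2}{4H},\qquad\sum_{I'}\mathbb E(g_i'-\epsilon_id_i)^2\le\delta\sum_{I'}d_i^2 .$$
In particular $D^2\le8\kappa_kH$.

(b) If $\kappa(\mathcal G,\mathcal S)>A>0$, there are $s_1,\dots,s_k\in\mathcal S$, $b\in[-1,1]^k$ and $g:\{\pm1\}^k\to G$ with $\|b\|^2\ge2^{-10}\delta A$ and $\mathbb E\|g-\epsilon b\|^2\le\delta\|b\|^2$.

*Proof.* (a) Replacing $g$ by $(g(\epsilon)-g(-\epsilon))/2$ preserves $d$ and does not increase $H$, so assume $g$ is odd. Put each $i\in I$ into $I'$ independently with probability $\eta=\delta D/(2H)\le1/2$. Let $g'=\mathbb E[g\mid\epsilon_{I'}]$. In terms of Walsh coefficients, the fitting error is
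$$\mathrm{Err}=\sum_{i\in I'}\ \sum_{E\subseteq I',\,E\ne\{i\}}\hat g_i(E)^2 .$$
Since $\hat g_i(\emptyset)=0$, every nonzero term requires at least two given indices to lie in $I'$. So the mean of $\mathrm{Err}$ over $I'$ is at most $\eta^2H$, and
$$\mathbb E_{I'}\Big[\sum_{I'}d_i^2-\mathrm{Err}/\delta\Big]\ge\eta D-\eta^2H/\delta=\frac{\delta D^2}{4H}.$$
Some $I'$ attains at least this value, which gives both inequalities. Taking $\delta=1/2$ gives the last claim.

(b) Choose $b^0$ as in Definition 3 with $\|b^0\|^2>A$, and $g$ with $\mathbb E\|g-\epsilon b^0\|^2\le\frac34\|b^0\|^2$. Let $I$ contain all indices. Expanding the square gives $2\sqrt D\|b^0\|\ge H+\|b^0\|^2/4$. The right side is at least both $\sqrt H\|b^0\|$ and $\|b^0\|^2/4$. So $D\ge H/4$ and $D\ge A/64$. Apply (a) and take $b=d_{I'}$. ∎

For $g:\{\pm1\}^k\to G$, let $g_i^+$ and $g_i^-$ denote $g_i$ with $\epsilon_i$ set to $+1$ and $-1$. Neither depends on $\epsilon_i$.

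**Lemma 4.** For all $e\in[0,1]^k$,
$$\sum_ie_i(\mathbb Eg_i^+)^2\le2^{13}\kappa_k+4\sum_ie_i\,\mathbb E(g_i^-)^2 .$$
The same holds with $+$ and $-$ exchanged.

*Proof.* Let $\Lambda\in[0,k]$ be the supremum of $\sum_{i\in I}\{(\mathbb Eg_i^+)^2-4\mathbb E(g_i^-)^2\}$ over all maps $g$ and all $I\subseteq[k]$. We bound $\Lambda$ in terms of itself. Fix $g$ and $I$, and put $\rho=\sum_I\mathbb E(g_i^-)^2$.

Let $E$ be a uniformly random subset of $[k]$, and define the noise operator $Nu=\mathbb E_E\,\mathbb E[u\mid\epsilon_E]$. Freeze $\epsilon_E$, apply the definition of $\Lambda$ with index set $I\setminus E$, and average over $\epsilon_E$. This gives
$$\sum_{i\in I\setminus E}\mathbb E\big(\mathbb E[g_i^+\mid\epsilon_E]^2\big)\le\Lambda+4\sum_{i\in I\setminus E}\mathbb E(g_i^-)^2 .$$
The function $\mathbb E[g_i^+\mid\epsilon_E]$ does not depend on whether $i\in E$. Averaging over $E$ and using Jensen's inequality therefore gives
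$$\sum_I\mathbb E(Ng_i^+)^2\le2\Lambda+4\rho .$$

The map $Ng$ takes values in $G$, and
$$Ng_i=\Big(\frac12+\frac{\epsilon_i}4\Big)Ng_i^++\Big(\frac12-\frac{\epsilon_i}4\Big)Ng_i^- .$$
Apply Lemma 3(a) to $Ng$. Its coefficients are $d_i=(\mathbb Eg_i^+-\mathbb Eg_i^-)/4$, and convexity of the square gives $H\le\frac12(2\Lambda+4\rho)+\frac12\rho$. Hence
$$\sum_I(\mathbb Eg_i^+)^2\le32D+2\rho\le32\sqrt{8\kappa_kH}+2\rho\le2^{12}\kappa_k+\frac H2+2\rho\le2^{12}\kappa_k+\frac\Lambda2+4\rho .$$
Taking the supremum over $g$ and $I$ gives $\Lambda\le2^{13}\kappa_k$.

For general weights, use $I=\{i:e_i>u\}$ and integrate over $u\in[0,1]$. For the exchanged version, apply the result to $g(-\epsilon)$. ∎

To prove Lemma 1, draw an independent copy $V'_{1:n}$ of $V_{1:n}$. Form a sample $V^\epsilon$ whose $i$th entry is $V_i$ if $\epsilon_i=-1$ and $V_i'$ otherwise. Conditionally on $(V,V')$, apply Lemma 4 with $s_i=S_i$, $e_i=e(V_i)$ and $g_i(\epsilon)=S_i(\hat g(V^\epsilon))$.

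In $g_i^+$ the function $\hat g$ is computed from a sample independent of $V_i$. In $g_i^-$ it is computed from a sample whose $i$th entry is $V_i$. Therefore
$$\mathbb E[g_i^+\mid V_i]=S_i(\bar g),\qquad\mathbb E[e_i(g_i^+)^2]=\mathbb E\,P(eS(\hat g)^2),$$
$$\mathbb E[g_i^-\mid V_i]=\mathbb E[S_i(\hat g)\mid V_i],\qquad\mathbb E[e_i(g_i^-)^2]=\mathbb E[e(V_i)S_i(\hat g)^2].$$
Take expectations in the two versions of Lemma 4, and apply Jensen's inequality given $V_i$ on the left. This yields (1) and (2). ∎

### A.2 Proof of Theorem 1

We have
$$\hat\tau^*-\tau=B(W^*,\mu)+(P_n-P)h_\mu+\frac1n\sum_iW_i^*(Y_i-f_\mu(V_i)).$$
Given $V_{1:n}$, the last term has mean zero and variance at most $\sigma^2\|W^*\|^2/n^2$. Since $|h_\mu|\le1$, the first inequality follows.

**Balancing a fixed target.** Write $r=r_n$. Let $L$ be a fixed linear combination of functionals $\mu\mapsto s(\mu_t)$ with $s\in\mathcal S$, and let $\Omega>\sup_{\mathcal F(r)}L$. For $I\subseteq[n]$ with $|I|\ge n/5$, define
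$$D(L,I)=\inf_{u\in\mathbb R^I}\Big\{\sup_{\mu\in\mathcal F}\Big|L(\mu)-\sum_Iu_if_\mu(V_i)\Big|+\sqrt2\,\sigma\|u\|\Big\}.$$
We show that $\mathbb ED(L,I)\le C\Omega$.

Put $\theta=20\Omega/(nr^2)$. Apply the minimax theorem to the cube $[-2\theta,2\theta]^I$ and the finite-dimensional convex image of $\mathcal F$. It gives
$$\min_u\sup_\mu\Big\{L(\mu)-\sum_Iu_if_\mu(V_i)+\frac{\|u\|^2}{4\theta}\Big\}=\sup_\mu\Big\{L(\mu)-\theta\sum_If_\mu(V_i)^2\Big\}=:\Phi ,$$
because for fixed $\mu$ the minimizer is $u_i=2\theta f_\mu(V_i)$. Since $\mathcal F$ is symmetric, the minimizing $u$ has imbalance at most $\Phi$ and $\|u\|^2\le4\theta\Phi$. Thus
$$D(L,I)\le\Phi+2\sqrt{2\sigma^2\theta\Phi}\le2\Phi+2\sigma^2\theta .$$

Let $\hat\mu\in\mathcal F$ be a finitely valued function of $(V_i)_{i\in I}$, with mean $\bar\mu$. Apply (1) to $\hat\mu_t$ with $e=1\{T=t\}$, and sum over $t$. We obtain
$$\mathbb E\Big[L(\hat\mu)-\theta\sum_If_{\hat\mu}(V_i)^2\Big]\le L(\bar\mu)-\frac{\theta|I|}4\|f_{\bar\mu}\|_P^2+2^{11}\theta K_n .$$
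Rescaling $\bar\mu$ into $\mathcal F(r)$ shows that $L(\bar\mu)\le\Omega(1+\|f_{\bar\mu}\|_P^2/r^2)$. Also $\theta|I|/4\ge\Omega/r^2$. So $\mathbb E\Phi\le\Omega+2^{11}\theta K_n$. Since $\theta(\sigma^2+K_n)=20\Omega$, letting $\Omega$ decrease gives
$$\mathbb ED(L,I)\le C\sup_{\mathcal F(r)}L.\tag{3}$$

**Balancing the sample target.** For the analysis only, split $[n]$ into folds $I_1,I_2,I_3$ of size at least $\lfloor n/3\rfloor\ge n/5$. Let $L_j(\mu)=n^{-1}\sum_{I_j}h_\mu(V_i)$ and $\Omega_j=\sup_{\mathcal F(r)}L_j$.

Balance each $L_j$ with the better of the other two folds, add the three vectors $u$, and set $W=nu$. The triangle inequality gives $\sqrt{J^*}\le\sum_j\min_{l\ne j}D(L_j,I_l)$. Hence
$$J^*\le3\sum_j\prod_{l\ne j}D(L_j,I_l).$$
Given fold $j$, the two factors are independent. So (3) gives $\mathbb EJ^*\le C\sum_j\mathbb E\Omega_j^2$.

Changing one observation changes $\Omega_j$ by at most $2/n$, so $\operatorname{Var}\Omega_j\le1/n$ by the Efron–Stein inequality. Finally,
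$$L_j(\mu)=\mathbb E[P_nh_\mu\mid\text{fold }j]-(1-|I_j|/n)Ph_\mu,$$
which gives $\mathbb E\Omega_j\le\omega_n(r)+\omega(r)\le2\omega_n(r)$. ∎

### A.3 Proof of Lemma 2

Part (a) follows by symmetrizing $\sup_\mu(P_n-P)h_\mu$, splitting the sum over $t$, and removing the factors $\pi_t(X_i)\in[0,1]$ by contraction.

For $s_i$ and $b\neq0$ as in Definition 3, expanding the square gives
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\epsilon_ib_is_i(g)\ge\|b\|^2/4.\tag{4}$$

For (b), draw $z_i\sim s_i$ independently. By Jensen's inequality, (4) holds with $g(z_i)$ in place of $s_i(g)$ for some realization of the $z_i$. Replacing the signs by standard Gaussians $\gamma_i$ loses at most a factor $\sqrt{\pi/2}$. With $Q=\sum_ib_i^2\delta_{z_i}/\|b\|^2$, the central limit theorem in $\mathbb R^k$ gives
$$R(\mathcal G)\ge\lim_{N\to\infty}\sqrt N\,\mathcal R_N(\mathcal G;Q)=\frac1{\|b\|}\mathbb E\sup_g\sum_i\gamma_ib_ig(z_i)\ge\sqrt{\frac2\pi}\,\frac{\|b\|}4 .$$
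So $\kappa(\mathcal G,\mathcal S)\le8\pi R(\mathcal G)^2$. The bound on $\mathcal R_n^\varphi$ is Jensen's inequality, since $S_i(g)=\mathbb E[g(Z_i)\mid V_{1:n}]$.

For (c), $\sup_g\sum_i\epsilon_ib_is_i(g)\le\|\sum_i\epsilon_ib_i\,ds_i/dq\|_{L^2(q)}$, whose mean is at most $\sqrt\chi\|b\|$. Combining this with (4) bounds $K_n$. Taking $b_i=1/n$ bounds $\mathcal R_n^\varphi$. ∎

### A.4 Proof of Theorem 2

The upper bound in (a) follows from Theorem 1, Lemma 2(a), and $\omega(r_n)\le\sqrt{\sigma^2+K}\,\omega(n^{-1/2})$. Part (b) follows because a bridge gives $\omega(r)\le\|w\|_Pr$.

For the lower bound, take $\mu\in\mathcal F(n^{-1/2})$ and compare the outcome means $\mu/2$ and $0$. By (F1) the samples have KL divergence at most $1/4$. Apply (F2) after centering $\tau$ at the midpoint, with $\Delta=|Ph_\mu|/4$. The risk is at least $3(Ph_\mu)^2/256\geq(Ph_\mu)^2/100$.

For (c), suppose $\hat\tau_n-Ph_\mu=O_p(n^{-1/2})$ for every $\mu$, with sign outcomes. The set $\frac12\mathcal F$ is complete in the gauge norm of $\mathcal F$, because that norm dominates the uniform norm and $\mathcal F$ is uniformly closed. It is the union over $j\in\mathbb N$ of
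$$E_j=\Big\{\mu\in\tfrac12\mathcal F:\ \Pr\nolimits_\mu\big(\sqrt n\,|\hat\tau_n-Ph_\mu|>j\big)\le1/8\text{ for all }n\Big\}.$$
Each $E_j$ is closed. This follows from Fatou's lemma, since $Ph_\mu$ and the data law (in total variation) are continuous in $\mu$.

By Baire's theorem some $E_j$ has a relative interior point. Shrinking that point slightly toward zero gives $\mu^0+a\mathcal F\subseteq E_j$ for some $\mu^0$ and some $a\in(0,1/2]$.

For $\mu\in\mathcal F(n^{-1/2})$, the samples under $\mu^0+a\mu$ and $\mu^0$ have KL divergence at most $1/3$, so their total variation is below $1/2$. The two events on which the error is at most $j/\sqrt n$ must then intersect. Hence $a|Ph_\mu|\le2j/\sqrt n$.

Since $\omega(r)/r$ is nonincreasing, $\omega(r)\le(2j/a)r$ for all $r>0$. Thus $f_\mu\mapsto Ph_\mu$ is a well-defined bounded linear functional on a subspace of $L^2(P)$. Its Riesz representer is a bridge, a contradiction. ∎

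### A.5 Proof of Theorem 3

If $R(\mathcal G)<\infty$, then $\hat\tau^*$ is root-n on $\mathfrak B(M)$ by Theorem 2(a) and Lemma 2(b). Assume from now on that $R(\mathcal G)=\infty$.

We need one observation about sections. Let $\ell$ be a linear functional that is bounded and not identically zero on $\mathcal G$. Choose $g_1\in\mathcal G$ with $|\ell(g)|\le2\ell(g_1)$ for all $g\in\mathcal G$. Subtracting $(\ell(g)/\ell(g_1))g_1$ from $g$ shows that $\mathcal G\subseteq3(\mathcal G\cap\ker\ell)+[-2,2]g_1$. So on any $n$ fixed points, the Rademacher averages satisfy
$$\hat{\mathcal R}_n(\mathcal G)\le3\hat{\mathcal R}_n(\mathcal G\cap\ker\ell)+2n^{-1/2}.\tag{5}$$

#### Failure of the balancing estimator

We give treatment 1 a large imbalance that no weights can remove. This makes the optimizer accept a large variance to remove a small imbalance in treatment 2.

The span of $\mathcal G$ has dimension at least two. So there are points $z_\pm$, a function $g_0\in\mathcal G$ and $c_0\in(0,1]$ with $g_0(z_\pm)=\pm c_0$. For $|a|\le1$ define
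$$\nu_a=\frac{1+a}2\delta_{z_+}+\frac{1-a}2\delta_{z_-},\qquad s_z=\frac{c_0\delta_z+\nu_{-g_0(z)}}{1+c_0}.$$
Then $\nu_a(g_0)=ac_0$ and $s_z(g_0)=0$.

Choose sample sizes $n\to\infty$ and laws $Q=Q_n$ with $\sqrt n\,\mathcal R_n(\mathcal G;Q)\to\infty$. All limits below are along this sequence. Fix $L\ge1$ and let $a=1/(L\sqrt n)$. The proxy $X$ records independent draws of $z\sim Q$, a fair sign $\xi$, and one of four equally likely types. The rest of the problem is specified by this table.

| Type | $T$ | Policy's choice | Posterior |
|---|---|---|---|
| 1 | 1 | 1 | $\int s_{z'}\,dQ(z')$ |
| 2 | 2 | 1 | $s_z$ |
| 3 | 1 | 2 | $\nu_\xi$ |
| 4 | 2 | 2 | $\nu_{a\xi}$ |

The function equal to $2$ on types 1 and 4, and $0$ otherwise, is a bridge of norm $\sqrt2$. Because $\mathcal F$ is a product, $\sup_\mu|B(W^*,\mu)|=B_1+B_2$, where
$$B_t=\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\big(W_i^*1\{T_i=t\}-\pi_t(X_i)\big)S_i(g)\Big| .$$

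*The first imbalance is large.* Let $\mathcal G_0=\{g\in\mathcal G:g(z_+)=g(z_-)=Q(g)=0\}$. The posteriors of types 1 and 3 vanish on $\mathcal G_0$, so
$$B_1\ge\frac{c_0}2\sup_{g\in\mathcal G_0}\Big|\frac1n\sum_{\text{type }2}g(z_i)\Big| .$$
The summands are centered. By desymmetrization, and then Jensen's inequality over the types, the supremum has mean at least $\mathcal R_n(\mathcal G_0;Q)/8$. Its variance is at most $1/n$ by Efron–Stein. Three applications of (5) now give $\sqrt nB_1\to\infty$ in probability.

*The second imbalance is small.* Let $N_3$ count the type 3 units, and let $\Xi=\sum_{\text{type }3}\xi_i$. Then $\Xi/\sqrt n\Rightarrow N(0,1/4)$. Consider weights equal to $W^*$ when $T=1$, to zero on type 2, and to $1+u+v\xi_i$ on type 4, where
$$\sum_{\text{type }4}(u+v\xi_i)=N_3,\qquad\sum_{\text{type }4}(u+v\xi_i)\xi_i=\Xi/a .$$
After division by $n$, the matrix of this system tends to $I/4$ and the right side is $O_p(1)$. So it is solvable with probability tending to one, and $u,v=O_p(1)$.

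These weights balance treatment 2 exactly. Optimality of $W^*$ therefore gives $(B_1+B_2)^2\le B_1^2+O_p(1/n)$. It follows that $B_2=o_p(n^{-1/2})$.

*The weights are large.* Evaluating $B_2$ at $g_0$ gives
$$\frac{nB_2}{c_0}\ge\Big|\Xi-a\sum_{\text{type }4}(W_i^*-1)\xi_i\Big|\ge|\Xi|-\frac{\|W^*\|+\sqrt n}L .$$
Hence $\|W^*\|/\sqrt n\ge L|\Xi|/\sqrt n-1-o_p(1)$. With $\mu=0$ and sign outcomes, $n\,\mathbb E(\hat\tau^*-\tau)^2=\mathbb E\|W^*\|^2/n$. Its limit inferior is at least $\mathbb E(L|\gamma|/2-1)_+^2$, where $\gamma$ is standard normal. As $L$ is arbitrary, $\hat\tau^*$ is not root-n on $\mathfrak B(M)$.

#### Failure of every estimator

**Lemma 5.** Let $g_1,\dots,g_k$ be bounded functions that are nonzero, centered and orthogonal in $L^2(Q)$. Suppose $\sum_j\epsilon_jg_j\in\mathcal G$ with probability at least $15/16$. Put $\Gamma=\sum_j\|g_j\|_{L^2(Q)}$. Then for all large $n$, every estimator has $\sup_{\mathfrak B(2)}\operatorname{Risk}_n\ge\Gamma/(100n)$.

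*Proof.* Define
$$D_j=\|g_j\|_{L^2(Q)},\quad\phi_j=g_j/D_j,\quad\rho^2=\frac1{4\Gamma},\quad a_j=\sqrt{\frac k{nD_j}},\quad u=\frac\rho{\sqrt n}\sum_j\epsilon_j\phi_j .$$
The policy always chooses treatment 1. The logged treatment is 1 or 2 with equal probability, and $X$ records which.

- Given $T=2$, we have $Z\sim(1+u)Q$, and $X$ reveals $Z$.
- Given $T=1$, $X$ records a pair $(\jmath,\xi)$ uniform on $[k]\times\{\pm1\}$, and $Z$ has conditional law $(1+\xi a_\jmath\phi_\jmath)Q$.

These are probability measures for large $n$. The oracle does not depend on $\epsilon$.

The function $w=1\{T=1\}\big(2+\xi k\rho\epsilon_\jmath/(a_\jmath\sqrt n)\big)$ satisfies
$$P(wS(g))=Q(g)+\tfrac12Q(ug)=P(S(g))$$
for every bounded $g$. So $w$ is a bridge, and $\|w\|_P^2=2+\rho^2\Gamma/2<4$.

Take $\mu_1=\theta\sum_j\epsilon_jg_j$, with the other coordinates zero. Then
$$\theta\tau=\frac{\rho\Gamma}{2\sqrt n}=\frac{\sqrt\Gamma}{4\sqrt n}.$$
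By (F2), it remains to show that the mixtures over $\epsilon$ for $\theta=\pm1$ are eventually within total variation $1/2$.

Relative to the law with $u=0$ and $\mu=0$, one observation has density $1+n^{-1/2}\sum_j\epsilon_j(A_j+\theta A_j')$, where
$$A_j=1\{T=2\}\rho\phi_j(Z),\qquad A_j'=1\{T=1,\jmath=j\}\sqrt{kD_j}\,\xi Y .$$
For large $n$ this formula defines a law for every $\epsilon$, admissible or not. Under the reference law, which does not depend on $n$, these $2k$ variables are bounded, centered and uncorrelated. Their variances are $\alpha^2=\rho^2/2$ and $\alpha_j^2=D_j/2$.

By the central limit theorem, the finitely many likelihood ratios converge jointly in law to those of an experiment with independent observations
$$x_j\sim N(\epsilon_j\alpha,1),\qquad y_j\sim N(\theta\epsilon_j\alpha_j,1).$$
The ratios and their limits are nonnegative with mean one, so the ratios are uniformly integrable. The total variation between the mixtures therefore converges to its value in this experiment.

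There the mixtures are products over $j$. Factor $j$ has density
$$p_\theta=p_0\,\{1+\theta\tanh(\alpha x_j)\tanh(\alpha_jy_j)\},$$
where $p_0$ is the product of its two marginals. For a standard normal $\gamma$,
$$\mathbb E_{p_0}\tanh^2(\alpha x_j)=e^{-\alpha^2/2}\,\mathbb E[\tanh(\alpha\gamma)\sinh(\alpha\gamma)]\le e^{-\alpha^2/2}\,\mathbb E[\alpha\gamma\sinh(\alpha\gamma)]=\alpha^2,$$
and likewise for $y_j$. Therefore
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\alpha^2\alpha_j^2=\frac{\rho^2D_j}2 .$$
Squared Hellinger distance is subadditive over products, and these bounds sum to $1/8$. So the limiting total variation is at most $8^{-1/2}<1/2$. ∎

Now let $\mathcal G$ be K-convex, and fix $A>0$. Since $R(\mathcal G)=\infty$, there are finite samples, of some size $N$, on which $\sqrt N\hat{\mathcal R}_N(\mathcal G)$ is arbitrarily large. Let $Q$ be the empirical law of such a sample. Apply (5) with $\ell=Q$, and replace the signs by Gaussians as in Appendix A.3.

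The process $N^{-1/2}\sum_i\gamma_ig(z_i)$ is the isonormal process of $L^2(Q)$. So for a suitable sample there are an orthonormal basis $(\phi_j)$ of $L^2(Q)$ and a finitely valued $g(\gamma)\in\mathcal G$, centered under $Q$, with
$$\mathbb E\sum_j\gamma_j\,Q(\phi_jg(\gamma))\ge A .$$

Put $g_j=\mathbb E[\gamma_jg(\gamma)]$. By rotating $(\gamma_j)$ and $(\phi_j)$ together, we may assume that the $g_j$ are orthogonal in $L^2(Q)$. Then
$$\sum_j\|g_j\|_{L^2(Q)}\ge\sum_jQ(\phi_jg_j)\ge A,\qquad\mathbb E\Big\|\sum_j\epsilon_jg_j\Big\|_{\mathcal G}\le\sqrt{\pi/2}\,K_{\mathcal G}.$$
Discarding any $g_j$ that vanish in $L^2(Q)$ preserves both bounds. By Markov's inequality, Lemma 5 applies to the functions $g_j/(32K_{\mathcal G})$, with $\Gamma\ge A/(32K_{\mathcal G})$. Since $A$ is arbitrary, no estimator is root-n. ∎

### A.6 Proof of Theorem 4

#### Upper bound

Since $U$ determines $S$, we have $\sum_tP(e_tS(\mu_t)^2)=\|f_\mu\|_P^2$. Let $\hat\mu\in\mathcal F(r)$ be a finitely valued function of $V_{1:n}$. The Cauchy–Schwarz inequality and (2) with $e=e_t(U)$ give
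$$\mathbb E\sum_ih_{\hat\mu}(V_i)=\sum_{i,t}\mathbb E\big[\pi_t(X_i)\,\mathbb E[S_i(\hat\mu_t)\mid V_i]\big]\le\sqrt{nM^2}\sqrt{2^{13}K_n+4nr^2}.$$
So $\omega_n(r_n)\le CMr_n$, and Theorem 1 gives the claim.

#### Lower bound

Let $A$ exceed a large universal constant, and suppose $\kappa>2^{14}A^{3/2}$. We prove a lower bound of $cM^2\sqrt A$, which implies the claim. Put $\delta=1/(8\sqrt A)$, so that $\delta^2A=1/64$.

*Outcome functions.* Lemma 3(b) gives $b$ with $\|b\|^2\ge2A$ and mean squared fitting error at most $\delta\|b\|^2$. Some fixed sign pattern has error at most this mean; absorb it into $b$. Keep whichever of the positive and negative coordinates carry at least half of $\|b\|^2$, and average the fit over the discarded signs. Change the overall sign if necessary, and scale down.

This produces $s_1,\dots,s_k\in\mathcal S$, a vector $b\in[0,1]^k$ with $\|b\|^2=A$, and $g^0,g^1(\epsilon)\in G$ with
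$$\|g^0-b\|^2\le2\delta A,\qquad\mathbb E\|g^1-\epsilon b\|^2\le2\delta A .$$
Let $g=(g^0-2g^1)/6\in G$ and $y_i=b_i(1-2\epsilon_i)/6$. Then $|y_i|\le b_i/2$ and $\mathbb E\|g-y\|^2\le\delta A/2$. Given $(\epsilon,\theta)$, choose $\mu_1\in\mathcal G$ with $s_i(\mu_1)=\theta g_i(\epsilon)$, and set the other coordinates to zero.

*Design.* Let $X\in\{0,\dots,k\}$. In cell $i$ the posterior is $s_i$ under every treatment, with $s_0\in\mathcal S$ arbitrary. The policy chooses treatment 2 in cell 0 and treatment 1 elsewhere. For $i\ge1$ and large $n$, set
$$\Pr(X=i,T=1)=p_i=\frac\delta n\Big(1+\frac{\epsilon_i}2\Big),\qquad\Pr(X=i\mid T=2)=q_i=\frac{Mb_i}2\sqrt{\frac\delta{nA}} .$$
All other units have $T=2$, and cell 0 takes the remaining conditional mass. With $U=X$, the sum in Definition 4 is at most
$$1+\sum_i\frac{(p_i+q_i)^2}{p_i}\le1+\frac{M^2}2+o(1).$$
So these problems lie in $\mathfrak O(M,\mathcal S)$ for large $n$. They share one oracle and one policy.

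*Separation.* As $n\to\infty$, $\sqrt n\,\theta\tau\to\frac M2\sqrt{\delta/A}\,\langle b,g\rangle$. The variable $\langle b,y\rangle$ has mean $A/6$ and variance at most $A/9$. Also $\mathbb E\langle b,g-y\rangle^2\le\delta A^2/2$. For large $A$, Chebyshev's inequality gives $\langle b,g\rangle\ge A/8$ with probability at least $15/16$. On that event, $\theta\tau\ge cMA^{1/4}/\sqrt n$ for large $n$.

*Indistinguishability.* First replace the treated means $\theta g_i$ by $\theta y_i$. By (F1) and convexity, the KL divergence of each original mixture from its replacement is at most $2\delta\,\mathbb E\|g-y\|^2\le1/64$.

In the replacement experiment, the counts of units with $T=1$, by cell and outcome, are sufficient. Given $(\epsilon,\theta)$, they converge in total variation to independent Poisson counts. In the limit, cell $i$ has a Poisson number $N$ of such units, with mean $\lambda=\delta(1+\epsilon_i/2)$, and each outcome is a sign with mean $\theta y_i$. Cells remain independent after mixing over $\epsilon$.

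Compare the mixture in one cell with the law that has the same distribution of $N$ and fair outcomes.

- Given $N=0$, the two laws agree.
- Given $N=1$, the outcome has mean $\theta\,\mathbb E[\lambda e^{-\lambda}y_i]/\mathbb E[\lambda e^{-\lambda}]$. Since $\lambda y_i=-\epsilon_i\delta b_i/4$, this is at most $b_i(1-e^{-\delta})/2\le\delta b_i/2$ in absolute value. The conditional divergence is at most $\delta^2b_i^2/4$.
- Given $N\ge2$, convexity and (F1) bound the divergence by $Nb_i^2/4$. Moreover $\mathbb E[N1\{N\ge2\}]\le\mathbb E[N(N-1)]=5\delta^2/4$.

The divergence in cell $i$ is thus at most $\delta^2b_i^2$, and the total over cells is at most $1/64$. The comparison law does not depend on $\theta$.

By Pinsker's inequality and the triangle inequality, the two original mixtures are within total variation $4/\sqrt{128}+o(1)<1/2$. Now apply (F2). ∎

### A.7 Proof of Theorem 5

For the first two rows, Theorem 4 reduces the claim to deciding when $\kappa$ is finite.

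**Point masses.** Take the left endpoint of each dyadic interval of length $2^{-l}$. Level $l$ fits every sign pattern of amplitude $\beta_l2^{-l/2}$ on these $2^l$ points. So $\kappa\ge\sup_l\beta_l^2$.

Conversely, by Lemma 3(b) it suffices to bound $\|b\|$ when $b\in[-1,1]^k$ and $\mathbb E\|g-\epsilon b\|^2\le\|b\|^2/25$ on points $z_1\le\dots\le z_k$. The case $k=1$ is trivial.

For $k\ge2$, let $\ell_i$ be the length of the smallest dyadic interval containing $z_i$ and another of the points, with $\ell_i=0$ for a repeated point. The other point can be taken to be $z_{j(i)}$ with $j(i)=i\pm1$. When $\ell_i>0$, the half of that interval containing $z_i$ contains no other point. These halves are disjoint, so $\sum_i\ell_i\le2$.

Every function in $\mathcal H_\beta$ changes between $z_i$ and $z_{j(i)}$ by at most
$$2\sum_{l:\,2^{-l}\le\ell_i}\beta_l2^{-l/2}\le7\|\beta\|_\infty\sqrt{\ell_i}.$$
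Each index occurs at most twice as $j(i)$, so the triangle inequality gives
$$\|b\|\le\Big(\mathbb E\sum_i(\epsilon_ib_i-\epsilon_{j(i)}b_{j(i)})^2\Big)^{1/2}\le7\sqrt2\,\|\beta\|_\infty+\frac{1+\sqrt2}5\|b\| .$$
Hence $\|b\|\le20\|\beta\|_\infty$.

**All laws.** For a dyadic interval $I\subseteq[0,1/2)$, let $s_I$ be the equal mixture of two uniform laws. One is on the left half of $I$, and the other is on the right half of $I+1/2$. For any finite sum $g=\sum_Ic_I(\psi_I-\psi_{I+1/2})$,
$$s_I(g)=|I|^{-1}\int\psi_Ig=c_I .$$
So all sign patterns with amplitudes $\beta_l2^{-l/2}$ are fitted exactly, simultaneously over any finite set of levels $l\ge1$. This gives $\kappa\ge\frac12\sum_{l\ge1}\beta_l^2$.

Conversely, take $s_i$ and $b$ as in Definition 3, ordered so that $|b_1|\ge|b_2|\ge\cdots$. Group the indices into blocks $E_j=\{i:2^j\le i<2^{j+1}\}$. On block $j$, project orthogonally onto the span of the vectors $(s_i(\psi_I))_{i\in E_j}$ from levels $l<j-7$. This span has dimension at most $2^{j-7}$, and it is trivial for $j\le7$. Call the resulting block-diagonal projection $\Pi$. Then
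$$\mathbb E\|\Pi(\epsilon b)\|^2\le\sum_{j\ge8}2^{j-7}b_{2^j}^2\le2^{-6}\|b\|^2 .$$
For $g\in G$, the part of $(I-\Pi)g$ on block $j$ has norm at most $\sum_{l\ge j-7}\beta_l2^{(j-l)/2}$. By Young's convolution inequality, $\|(I-\Pi)g\|\le C\|\beta\|_2$. Applying $I-\Pi$ to the residual in Definition 3 gives
$$\|b\|/\sqrt2\ge\tfrac78\|b\|-C\|\beta\|_2 .$$
So $\kappa\le C\|\beta\|_2^2$.

**Bridges.** For any $Q$, level $l$ contributes at most
$$\beta_l2^{-l/2}\sum_{|I|=2^{-l}}\sqrt{Q(I)/n}\le\beta_l/\sqrt n$$
to $\mathcal R_n(\mathcal H_\beta;Q)$. So $R(\mathcal H_\beta)\le\sum_l\beta_l$, and Theorem 3 gives sufficiency.

For necessity, apply Lemma 5 with $Q$ uniform and the nonzero functions $\beta_l2^{-l/2}\psi_I$ for $l\le L$. They are centered and orthogonal, and all their signed sums lie in $\mathcal H_\beta$. Each has norm $\beta_l2^{-l}$, so $\Gamma=\sum_{l\le L}\beta_l$. If $\sum_l\beta_l=\infty$, letting $L\to\infty$ shows that no estimator is root-n on $\mathfrak B(M)$. ∎
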